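# A Short Proof of Linear Convergence for Covariate-Guided Clusterwise Linear Regression, with a Corrected Statement

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate-guided clusterwise linear regression (CG-CLR) trains a proxy network together with a codebook of linear regressors. Its main convergence theorem, due to Bu, Kim and Lee, asserts an explicit linear rate $q$ for the parameters and the rate $q^2$ for a Lyapunov gap. As printed, this theorem is vacuous for the ReLU proxy it concerns, and it is false for general proxies: the prescribed step size diverges on a two-point dataset. We therefore prove a corrected theorem. It has the same form, with a different Jacobian hypothesis, Lyapunov function and constants, and we show that each of the three has to change. After the codebook is rescaled, the stop-gradient update is an exact gradient step on a sum of two squares, which the assignment rule also minimizes. Two quadratic estimates and the finiteness of the set of assignments then give linear convergence. The proof needs no cluster separation, no expressivity assumption, no stabilization of assignments and no external convergence theorem.

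## 1 Introduction

Clusterwise linear regression fits $K$ linear models to samples $\{(\boldsymbol x_i,y_i)\}_{i=1}^N\subset\mathbb R^p\times\mathbb R$ and assigns each sample to one of them. CG-CLR (Bu et al., 2026) makes this assignment from the covariates alone. A proxy network produces a prediction, and the sample goes to the codebook regressor whose prediction is nearest. Both components are trained through a loss $V_\lambda$ that contains stop-gradient operations.

The central guarantee is Theorem 3.2 of Bu et al. (2026), on linear convergence. (Statements and numbering refer to the review version of that paper. Its generalization bound and F-test are not treated here.) The argument given there has two stages. Three auxiliary results argue that assignments stabilize under idealized exact updates. Two Hessian lemmas then lead to the classical theorem on strongly convex gradient descent (Nesterov, 2018).

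The second stage does not hold. The update is not the gradient of the function $V_\lambda$, the Hessian is not block diagonal, and the assumed Jacobian bound gives no lower bound for the Jacobian of the predictions. **We do not prove the theorem at its printed strength, because it is false.** We give counterexamples and a short proof of a corrected version.

This paper contributes the following:

- **An exact Lyapunov function:** The unmodified algorithm decreases a sum of two squares at every epoch, including epochs in which assignments change (Proposition 3.1).
- **A short convergence proof:** For every $\lambda\ge0$, the parameters converge at an explicit rate $q$ and the gap at the rate $q^2$ (Theorem 3.2). Appendix A is the complete proof for $\lambda>0$, and Appendix B adds $\lambda=0$.
- **Necessity of a correction:** Exact examples show that the printed step size, Lyapunov function and Jacobian hypothesis each fail (Propositions 4.1 and 4.2).

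## 2 Related Works

Three lines of work supply the ideas used here.

**Gradient-based clustering** Using one cost for both assignment and update, and exploiting the finiteness of the set of partitions, are classical ideas from $k$-means (Lloyd, 1982; Bottou & Bengio, 1995). The closest analysis is that of Armacki et al. (2022), who alternate reassignment with a gradient step and prove convergence to a fixed point. Ding et al. (2024) bound the averaged squared gradient by $O(1/T)$ for sum-of-minimum problems, including mixed linear regression. Candocia et al. (2026) train a soft gate jointly with linear experts under a Gaussian generative model.

**Gradient dominance** Deducing a linear rate from a descent inequality and a lower bound on the gradient is due to Polyak (1963); see also Karimi et al. (2016). Our Jacobian hypothesis is a variant of those used for nonlinear least squares by Oymak & Soltanolkotabi (2019). Li & Pong (2018, Theorems 3.1 and 3.2) show how Kurdyka–Łojasiewicz exponents pass to finite minima and to compositions with surjective Jacobian. Our proof is an elementary and explicit instance of these two principles.

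**Straight-through training** The CG-CLR loss follows the straight-through estimator (Bengio et al., 2013) as used in VQ-VAE (van den Oord et al., 2017). Such updates need not decrease the displayed loss. Eamaz (2026) studies this for rounded networks, in part through auxiliary potentials.

**Limitations** These works do not analyze the coupled proxy–codebook iteration, and we know of no other proof or correction of the CG-CLR theorem. The step that we add is the rescaling in Section 3.3, which brings that iteration within reach of the arguments of Lloyd and Polyak.

## 3 Method

We fix notation (Section 3.1), recall the algorithm (Section 3.2), and state the printed and corrected guarantees (Section 3.3).

### 3.1 Problem formulation

**Setting** Write $\mathbb x_i=(\boldsymbol x_i^\top,1)^\top$. The proxy is a map $W_\phi:\mathbb R^p\to\mathbb R^{p+1}$ with parameter $\phi\in\mathbb R^d$. The codebook is stacked into a vector $w=(w_1,\dots,w_K)\in\mathbb R^{K(p+1)}$. For an assignment $z\in\{1,\dots,K\}^N$, define vectors in $\mathbb R^N$ by

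$$
y:=\tfrac1{\sqrt N}(y_i)_i,\qquad f(\phi):=\tfrac1{\sqrt N}\big(\mathbb x_i^\top W_\phi(\boldsymbol x_i)\big)_i,\qquad B_zw:=\tfrac1{\sqrt N}\big(\mathbb x_i^\top w_{z_i}\big)_i .
$$

Let $A(\phi)\in\mathbb R^{N\times d}$ be the Jacobian of $f$. Vector norms are Euclidean and matrix norms are operator norms.

**Composite objective** For a weight $\lambda\ge0$, the value of the CG-CLR loss is

$$
V_\lambda=\|y-B_zw\|^2+(1+\lambda)\|f(\phi)-B_zw\|^2 .
$$

### 3.2 Implementation details

**Training algorithm** We study the full-batch Algorithm 1 of Bu et al. (2026). Write $f_t=f(\phi_t)$, $A_t=A(\phi_t)$ and $B_t=B_{z_t}$. With ties broken arbitrarily, epoch $t$ is

$$
\begin{aligned}
z_t&\in\operatorname*{argmin}_z\|f_t-B_zw_t\|,\\
\phi_{t+1}&=\phi_t-2\eta\,A_t^\top\big((1+\lambda)f_t-\lambda B_tw_t-y\big),\\
w_{t+1}&=w_t-2\eta(1+\lambda)\,B_t^\top(B_tw_t-f_t).
\end{aligned}\tag{1}
$$

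### 3.3 Theoretical analysis

**The printed statement** Bu et al. (2026) take bounded data with $\mathbb X_{\min}\le\|\mathbb x\|\le\mathbb X_{\max}$ and make four assumptions.

1. The map $\phi\mapsto W_\phi(\boldsymbol x)$ is $L_x$-Lipschitz, and its Jacobian $J$ obeys $\|Jv\|\ge m_x\|v\|$ for all $v\in\mathbb R^d$, with $m_x>0$.
2. The codebook Hessian of the alignment loss obeys $\mu I\preceq 2B_z^\top B_z\preceq LI$, with $\mu>0$.
3. On every sample, the predictions of distinct optimal regressors differ by at least $\Delta>0$.
4. The proxy class has pseudo-dimension at least $CK(p+1)$.

They set

$$
\mu_V=\min\{2m_x^2\mathbb X_{\min}^2,(1+\lambda)\mu\},\qquad L_V=\max\{(1+\lambda)L,(4+2\lambda)L_x^2\mathbb X_{\max}^2\}.
$$

Their claim is that, for $\eta=2/(\mu_V+L_V)$, the parameters converge at the rate $(L_V-\mu_V)/(L_V+\mu_V)$ and the gap in $V_\lambda$ contracts at the square of that rate. Section 4 refutes this claim.

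**Key assumptions** We keep Assumption 2 for the assignments visited by the algorithm. (For $K\ge2$ it cannot hold for all assignments, since some leave a cluster empty.) We drop Assumptions 3 and 4, and we replace Assumption 1 by a condition on the predictions.

**Assumption 1′ (Regular predictions).** *On a closed convex set $\Omega$ containing the iterates $\phi_t$, the map $f$ is differentiable and $A$ is $\beta$-Lipschitz. For $\phi\in\Omega$, the range of $A(\phi)$ is a fixed subspace $U\subseteq\mathbb R^N$, and the nonzero singular values of $A(\phi)$ lie in $[a,b]$, with $a>0$.*

Every proxy that is affine in $\phi$ satisfies this with $\Omega=\mathbb R^d$ and $\beta=0$, whatever its rank. This includes networks with frozen hidden layers, and for such proxies the Gauss–Newton approximation used in the original proof is exact. Taking $U=\mathbb R^N$ gives the usual overparameterized regime for nonlinear proxies. A fully trained ReLU network has the required regularity near any parameter at which $A$ has rank $N$ and no preactivation vanishes on the data. We do not claim that every run stays in such a region.

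**Lyapunov function and descent guarantee** In place of $V_\lambda$ we use

$$
\boxed{E_z(\phi,w):=\|f(\phi)-y\|^2+\lambda\|f(\phi)-B_zw\|^2 .}
$$

It has two properties:

(i) The assignment $z_t$ minimizes $E_z(\phi_t,w_t)$ over $z$.

(ii) For $\lambda>0$, the parameter update in (1) is an ordinary gradient step on $E_{z_t}$ in the coordinates

$$
\vartheta:=\Big(\phi,\ \sqrt{\tfrac{\lambda}{1+\lambda}}\;w\Big).
$$

For $\lambda=0$ we put $\vartheta:=\phi$. Write $E_t:=E_{z_t}(\phi_t,w_t)$, and let

$$
E_z^\star:=\min\big\{\|f-y\|^2+\lambda\|f-B_zw\|^2:\ f\in f_0+U,\ w\in\mathbb R^{K(p+1)}\big\}.
$$

The corrected constants are

$$
\mu_E:=\tfrac14\min\{2a^2,\mu\},\qquad L_E:=(3+4\lambda)\max\{2b^2,L\}+4\beta\sqrt{(1+\lambda)E_0},
$$

$$
\eta:=\frac{2}{\mu_E+L_E},\qquad q:=\frac{L_E-\mu_E}{L_E+\mu_E}=1-\eta\mu_E .
$$

**Proposition 3.1 (One-epoch descent).** *Under Assumptions 1′ and 2, every epoch of (1) with this step size satisfies*

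$$
E_{t+1}\le E_t-\tfrac1{2\eta}\|\vartheta_{t+1}-\vartheta_t\|^2,\tag{2}
$$

$$
E_{t+1}-E_{z_t}^\star\le q^2\,(E_t-E_{z_t}^\star).\tag{3}
$$

**Linear convergence** The target $E^\star_{z_t}$ in (3) moves, but it takes only finitely many values. This observation replaces the analysis of assignment stabilization.

**Theorem 3.2 (Linear convergence).** *Let $\lambda\ge0$, let Assumptions 1′ and 2 hold, and run (1) with $\eta=2/(\mu_E+L_E)$.*

*(i) $E_t$ decreases to a limit $E_\infty$, and there is $t_0$ such that*

$$
E_{t+1}-E_\infty\le q^2(E_t-E_\infty)\qquad\text{for all }t\ge t_0 .
$$

*If the assignment never changes, one may take $t_0=0$.*

*(ii) The parameters converge, and $\|(\phi_t,w_t)-(\phi_\infty,w_\infty)\|=O(q^t)$.*

*(iii) Every assignment $z$ that occurs infinitely often is a nearest-regressor assignment at the limit, and the limit minimizes $E_z$ over $\Omega\times\mathbb R^{K(p+1)}$.*

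The epoch $t_0$ and the implied constant depend on the run. The original Hessian lemmas in effect presume $a=m_x\mathbb X_{\min}$, $b=L_x\mathbb X_{\max}$ and $\beta=0$. With these values, $L_E\le4L_V$ and $\mu_E\ge\mu_V/(4+4\lambda)$. The proofs are in Appendices A and B.

## 4 Evaluation

We test the printed and corrected statements on instances that can be solved exactly.

### 4.1 The ReLU proxy

**Proposition 4.1 (Vacuity).** *No multilayer perceptron with a hidden layer and all weights trainable satisfies Assumption 1.*

*Proof.* Assumption 1 makes the $(p+1)\times d$ matrix $J$ injective, so $d\le p+1$. The output layer has at least $p+1$ weights, and the first layer has at least one more. □

The singular values reported in Appendix F.9 of Bu et al. (2026) bound $\|J^\top u\|$ from below, rather than $\|Jv\|$. Transposing the assumption does not rescue the theorem, because $J$ is square in the counterexamples below.

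### 4.2 Synthetic datasets

**Proposition 4.2 (Counterexamples).** *There are instances satisfying Assumptions 1–4, with $K=p=1$ and $N=d=2$, that have the following properties.*

*(i) With $\lambda=3$ and $\eta=2/(\mu_V+L_V)$, iteration (1) diverges from almost every initialization.*

*(ii) For every $\lambda\ge0$ and every $\eta>0$, the first epoch strictly increases $V_\lambda$ from some initialization.*

*(iii) For each $\lambda\ge0$ and $q'\in(0,1)$, one instance has $m_x=L_x=1$, $\mu=L=2$ and $\mathbb X_{\min}=\mathbb X_{\max}=\sqrt2$, yet no step size gives convergence at the rate $q'$ from all initializations.*

Part (i) forces a change of constants, and part (ii) forces a change of Lyapunov function. Part (iii) shows that no rate can be expressed through the constants of Assumptions 1 and 2 and the data bounds alone. The proof is in Appendix C, which also shows that our $1-q$ cannot be improved in general by more than a factor of 16.

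**Optimality of the limit** Theorem 3.2(iii) cannot be strengthened to optimality over all assignments. Take $K=2$, $\lambda=1$ and the samples

$$
(-1,1),\quad(0,-2),\quad(1,1),\quad(2,1),\quad(3,11).
$$

Let the five proxy predictions be free parameters, set to $(\tfrac12,-1,\tfrac12,1,11)$, and let the regressors be $0$ and $10x-19$. The first three samples go to the first regressor and the other two go to the second. Both updates in (1) vanish, and $E_0>0$. However, the regressors $1$ and $\tfrac{13}3x-2$ fit all five samples, so the value $0$ is attainable.

## 5 Conclusion

The printed convergence theorem for CG-CLR fails, but a theorem of the same form holds for the unmodified algorithm when the proxy predictions have a regular Jacobian. Rescaling the codebook turns the update into gradient descent on a cost that reassignment cannot increase. Linear convergence then follows without separation and without locating the final partition.

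## 6 Reproducibility Statement

Appendices A–C contain all remaining proofs. Every example can be checked by hand.

## A Lyapunov Analysis

### A.1 One-epoch descent

*Proof of Proposition 3.1.* By induction on $t$, we may assume $E_t\le E_0$.

**The update is a gradient step.** Let $\lambda>0$ and write $\vartheta=(\phi,v)$ with $v=\sqrt{\lambda/(1+\lambda)}\,w$. Then $E_{z_t}=Q(u(\vartheta))$, where

$$
u(\vartheta):=(f(\phi),B_tv),\qquad Q(f,h):=\|f-y\|^2+\big\|\sqrt\lambda\,f-\sqrt{1+\lambda}\,h\big\|^2 .
$$

Put $u_t:=u(\vartheta_t)$ and $D:=\operatorname{diag}(A_t,B_t)$. The gradient at $\vartheta_t$ is

$$
g:=D^\top\nabla Q(u_t)=\Big(2A_t^\top\big((1+\lambda)f_t-\lambda B_tw_t-y\big),\ \ 2\sqrt{\lambda(1+\lambda)}\,B_t^\top(B_tw_t-f_t)\Big),
$$

so (1) reads $\vartheta_{t+1}=\vartheta_t-\eta g$. The Hessian of $Q$ has eigenvalues $2(1+\lambda)\pm2\sqrt{\lambda(1+\lambda)}$, which lie in $[1,3+4\lambda]$. Hence, for every $\delta$,

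$$
\tfrac12\|\delta\|^2\le Q(u_t+\delta)-E_t-\langle\nabla Q(u_t),\delta\rangle\le\tfrac{3+4\lambda}2\|\delta\|^2 .\tag{4}
$$

For $\lambda=0$, delete the second block throughout, so that $u=f$, $Q=\|f-y\|^2$ and $D=A_t$. The gradient identity and (4) still hold.

**The upper bound gives descent.** Take $\delta=u(\vartheta_{t+1})-u_t$. Integrating the Jacobian along the step gives

$$
\|\delta\|^2\le\max\{b^2,L/2\}\,\eta^2\|g\|^2,\qquad \delta=-\eta Dg+(e,0),\qquad\|e\|\le\tfrac\beta2\eta^2\|g\|^2 .
$$

By Cauchy–Schwarz, $\|\nabla_fQ(u_t)\|\le2\sqrt{(1+\lambda)E_t}$. Reassignment cannot increase $E$, so (4) and $\eta L_E\le2$ yield

$$
E_{t+1}\le Q(u_t+\delta)\le E_t-\eta\|g\|^2+\tfrac{L_E}4\eta^2\|g\|^2\le E_t-\tfrac\eta2\|g\|^2 .
$$

This is (2), and it continues the induction.

**The lower bound gives contraction.** Integrating $A$ along the segment from $\phi_0$ to $\phi_t$ shows that $f_t\in f_0+U$. Thus $E^\star_{z_t}$ is the minimum of $Q$ on $u_t+\operatorname{range}D$. Let $r$ be the orthogonal projection of $\nabla Q(u_t)$ onto $\operatorname{range}D$. For $\delta$ in that range, (4) gives

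$$
Q(u_t+\delta)\ge E_t+\langle r,\delta\rangle+\tfrac12\|\delta\|^2\ge E_t-\tfrac12\|r\|^2 .
$$

The squared nonzero singular values of $D$ are at least $\min\{a^2,\mu/2\}=2\mu_E$. Therefore

$$
\|g\|^2=\|D^\top r\|^2\ge2\mu_E\|r\|^2\ge4\mu_E\,(E_t-E^\star_{z_t})\ge0 .
$$

Substituting this in the descent inequality gives (3), because $1-2\eta\mu_E\le(1-\eta\mu_E)^2=q^2$. □

### A.2 Linear convergence

*Proof of Theorem 3.2.* By (2), the nonnegative sequence $E_t$ decreases to a limit $E_\infty$. By (3),

$$
0\le(1-q^2)(E_t-E^\star_{z_t})\le E_t-E_{t+1}\longrightarrow0 .
$$

So $E^\star_{z_t}\to E_\infty$. This sequence takes finitely many values, so it equals $E_\infty$ from some epoch $t_0$ on, with $t_0=0$ if $z_t$ is constant. Now (3) is statement (i).

By (2) and (i),

$$
\|\vartheta_{t+1}-\vartheta_t\|\le\sqrt{2\eta(E_t-E_\infty)}=O(q^t).
$$

Summing the geometric tail shows that $\vartheta_t$ converges, with error $O(q^t)$. This is (ii) for $\lambda>0$. For $\lambda=0$ it covers $\phi_t$, and Appendix B covers $w_t$.

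For (iii), pass to the limit along the epochs with $z_t=z$. By continuity, $z$ is a nearest-regressor assignment at the limit, and $E_z(\phi_\infty,w_\infty)=E_\infty=E_z^\star$. This value is a lower bound for $E_z$ on $\Omega\times\mathbb R^{K(p+1)}$, because $f(\Omega)\subseteq f_0+U$. □

## B The Codebook at $\lambda=0$

When $\lambda=0$, the codebook follows the proxy without affecting it. Appendix A gives $\|f_t-f_\infty\|=O(q^t)$, where $f_\infty:=f(\phi_\infty)$. It remains to show that $w_t$ converges at the same rate.

**The steps tend to zero.** Put

$$
\rho_t:=\|f_t-B_tw_t\|,\qquad\rho_t':=\|f_t-B_tw_{t+1}\|,\qquad\varepsilon_t:=\|f_{t+1}-f_t\| .
$$

Expanding the square and using (1) and $\eta L\le1$ gives

$$
(\rho_t')^2\le\rho_t^2-\tfrac1{2\eta}\|w_{t+1}-w_t\|^2 .
$$

The assignment rule and the triangle inequality give $\rho_{t+1}\le\rho_t'+\varepsilon_t\le\rho_t+\varepsilon_t$. The $\varepsilon_t$ are summable, and $\rho_t+\sum_{k\ge t}\varepsilon_k$ is nonincreasing. Hence $\rho_t$ and $\rho_t'$ have a common limit, and $w_{t+1}-w_t\to0$.

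**The target becomes constant.** Let $\bar w_z:=(B_z^\top B_z)^{-1}B_z^\top f_\infty$ for each visited $z$. The update becomes

$$
w_{t+1}-w_t=-2\eta B_t^\top B_t\,(w_t-\bar w_{z_t})+O(q^t).\tag{5}
$$

By Assumption 2, $w_t-\bar w_{z_t}\to0$, and so $\bar w_{z_{t+1}}-\bar w_{z_t}\to0$. There are finitely many $\bar w_z$, so $\bar w_{z_t}$ eventually equals a fixed vector $w_\infty$. From then on, (5) gives

$$
\|w_{t+1}-w_\infty\|\le(1-\eta\mu)\|w_t-w_\infty\|+O(q^t).
$$

Since $0\le1-\eta\mu<q$, it follows that $\|w_t-w_\infty\|=O(q^t)$. □

## C Counterexamples

*Proof of Proposition 4.2.* Take $K=1$ and the two samples $(x,y)=(\pm1,0)$. At these samples let $W_\phi(x)=cR_x\phi$, where $\phi\in\mathbb R^2$, $c>0$, and $R_{\pm1}$ are orthogonal matrices.

**The assumptions hold.** We have $\mathbb X_{\min}=\mathbb X_{\max}=\sqrt2$ and $m_x=L_x=c$. The matrix $B$ is orthogonal, so $\mu=L=2$. Assumption 3 imposes nothing when $K=1$, a value that Bu et al. explicitly allow. The side condition $\sqrt{L/\mu}\,\lambda/(1+\lambda)<1$ of their Appendix A also holds.

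To satisfy Assumption 4 for every $C$, define the proxy at $x\ne\pm1$ by

$$
W_\phi(x)=c\phi+\frac{\epsilon}{1+|x|}\big(\sin(x\phi_2),\ \sin(x\phi_1)\big),\qquad0<\epsilon<c .
$$

This does not affect training. For non-dyadic $\tau\in(0,1)$, the sign of $\sin(2^k\pi\tau)$ records the $k$th binary digit of $\tau$. Taking $\phi=(0,\tau)$ or $(\tau,0)$ shows that each coordinate class shatters every finite set of points $x=2^k\pi$, $k\ge1$. The pseudo-dimension is therefore infinite.

The singular values of $J$ lie in $[c-\epsilon,c+\epsilon]$ for all $x$. If $m_x$ and $L_x$ are required to be uniform over all inputs rather than over the samples, they change by at most $\epsilon$, and the strict inequalities below persist for small $\epsilon$.

**The iteration reduces to a $2\times2$ matrix.** Here $f=A\phi$. Let $s>0$ be a singular value of $A$, with unit vectors satisfying $Av=su$ and $A^\top u=sv$. The plane of pairs $(\phi,w)=(\alpha v,\omega B^\top u)$ is invariant under (1), which acts on $(\alpha,\omega)$ as $I-\eta M$ with

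$$
M=2\begin{pmatrix}(1+\lambda)s^2&-\lambda s\\-(1+\lambda)s&1+\lambda\end{pmatrix}.
$$

**(i)** Take $R_x=I$, $c=s=\tfrac12$ and $\lambda=3$. Then $\mu_V=\min\{1,8\}=1$ and $L_V=\max\{8,5\}=8$. The printed theorem promises the rate $7/9$ at $\eta=2/9$. But

$$
M=\begin{pmatrix}2&-3\\-4&8\end{pmatrix}
$$

has the eigenvalue $5+\sqrt{21}>9$. So $I-\eta M$ has an eigenvalue below $-1$, and the iteration diverges outside a proper subspace.

Two other readings of the printed theorem fail on the same instance. Exact gradient descent on the value $V_\lambda$ has the matrix $\left(\begin{smallmatrix}2&-4\\-4&10\end{smallmatrix}\right)$, whose top eigenvalue exceeds $9$, so it also diverges. Section 3.2 of Bu et al. also displays the codebook step without the factor $1+\lambda$. That variant has the matrix $\left(\begin{smallmatrix}2&-3\\-1&2\end{smallmatrix}\right)$, whose eigenvalue $2-\sqrt3<1$ gives a rate worse than $7/9$.

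**(ii)** Take $R_x=I$ and $w_0=c\phi_0\ne0$, so that $f_0=Bw_0$. The first epoch leaves $w$ unchanged and moves $\phi$ by $-2\eta c^2\phi_0\neq0$. The first term of $V_\lambda$ stays fixed, and the second rises from zero to a positive value.

**(iii)** The characteristic polynomial of $M$ takes the value $-4\lambda(1+\lambda)s^2\le0$ at $2(1+\lambda)$, and $\det M=4(1+\lambda)s^2$. Its eigenvalues are therefore real, with

$$
\xi_+\ge2(1+\lambda),\qquad0<\xi_-\le2s^2 .
$$

Convergence from all initializations requires $\eta\xi_+<2$, and hence $\eta<1/(1+\lambda)$. The eigenvector for $\xi_-$ is then multiplied at each epoch by

$$
1-\eta\xi_->1-\frac{2s^2}{1+\lambda}.\tag{6}
$$

Take $c=1$ and choose $R_x$ so that $R_x^\top\mathbb x/\sqrt2=(\cos\gamma,\ x\sin\gamma)^\top$ for $x=\pm1$. Then $A^\top A=\operatorname{diag}(2\cos^2\gamma,2\sin^2\gamma)$. With $s^2=2\sin^2\gamma$ and $\gamma>0$ small, the right side of (6) exceeds $q'$. □

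**Sharpness of the corrected rate.** Take $R_x=I$ and $c=s\le1$. Then $\mu_E=s^2/2$ and $L_E=6+8\lambda$, so $1-q\ge s^2/(8+8\lambda)$. By (6), no step size achieves a rate below $1-16(1-q)$ from all initializations. This holds for every $\lambda\ge0$.
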